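# The Price of Locality in Information-Theoretic Privacy with General Distortion Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dataset of $n$ independent rows over finite alphabets is released under a distortion constraint, and leakage is the mutual information with its private features. We compare a trusted curator with users who each hold one row and may communicate in public for any number of rounds.

First, let the row distortion be a metric, and let the cost be any monotone norm of the vector of row distortions. For each $\eta\in(0,1)$, every mechanism can be replaced by one memoryless mechanism whose expected cost is larger by a factor $O_\eta(\log n/\log\log n)$ for all such norms at once. The leakage grows by at most $\eta$ times the information that the original release carries about the curator's entire input. When the whole row is private, this is a factor $1+\eta$. In the worst case over sources, no interactive protocol improves the order $\log n/\log\log n$, and the added leakage cannot be dropped.

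Second, let the rows be i.i.d., with every symbol reproducible at zero distortion. We find the single-letter leakage of interactive protocols under tail bounds on the average distortion that may decay exponentially or vanish. It is attained in two rounds and can exceed the curator's leakage. For one subexponential tail bound, at positive distortion and leakage, we also find the exact second-order term.

## I. Introduction

Consider a dataset of $n$ independent rows $(X_i,Y_i)$, where $X_i$ is the public feature and $Y_i$ the private feature of user $i$. A version $\hat X^n$ of the public data is to be released. It should be close to $X^n$ and carry little mutual information about $Y^n$. The release can be produced by a curator who is trusted with every row, or locally, by users who see only their own rows. How much is lost by doing without the curator?

Kalantari, Kosut and Sankar [1] constrained the average distortion through a fixed cost function or a fixed bound on its complementary CDF. They found that memoryless mechanisms can be suboptimal, but that mixtures of them are asymptotically optimal. The mixing variable can be a public coin, so under those constraints a curator brings no first-order gain. We determine how far this principle extends for two much larger families of constraints:

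- **Arbitrary monotone norms of the row distortions.** Examples are the worst average distortion over a family of overlapping subpopulations, and the number of households that contain a wrong record. Such costs need not be functions of any average.
- **Tail bounds that shrink with $n$.** These include exponentially small failure probabilities and hard guarantees.

### A. Contributions

All alphabets are finite and all communication between users is public.

- For metric distortions, one memoryless mechanism imitates any given mechanism under all monotone norms (Theorem 1). It adds the small leakage term described in the abstract. It loses a factor $O_\eta(\log n/\log\log n)$ in expected cost, and only $O_\eta(1)$ for symmetric norms. The constants do not depend on the source or the alphabets.
- This order is optimal in the worst case, even for interactive protocols that may leak any constant multiple of what the curator leaks. Without the added leakage term, the loss can be of order at least $\sqrt n$ (Theorem 2).
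- For i.i.d. rows in which every symbol has a zero-distortion reproduction, we give a single-letter formula for the least leakage of interactive protocols under tail bounds $g(t)e^{-nr(t)}$ (Theorem 3).
- In the same setting, for one tail bound at positive distortion and leakage, a single variance $V$ governs the price of locality. It gives the second-order term for all subexponential tails (Theorem 4). For exponential and hard tails, a curator helps at first order if and only if $V>0$ (Corollary 1).

### B. Related Work

The tradeoff under expected distortion goes back to [3], [4]. A fixed tail constraint was studied in [2], and the second-order behavior is raised as an open question in [1]. For $X=Y$, the curator's second-order term is given in [5]. Hard and excess distortion constraints for a curator are treated in [6], [7]. The non-separable distortions of [1] and [8] are functions of one average. Interaction has been studied for two agents holding long sequences [9] and for statistical tasks under local differential privacy [10], [11]. To our knowledge, neither the comparison for arbitrary norms nor the limits of $n$-user interaction under these tail bounds were known.

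Randomized rounding [12] loses a factor $\log m/\log\log m$ against $m$ linear constraints. A monotone norm can encode exponentially many constraints, so that argument does not give Theorem 1.

Our proofs borrow several ideas: posterior sampling as in [14], Marton's sequential coupling [15], a truncation used in importance sampling [16], and the rectangle property of protocols [17]. The hypothesis of Lemma 1 is the balance condition of contention resolution [13], and its symmetric case rests on [20]. Conditional moment generating functions and conditional variances of the distortion also appear in noisy source coding [18], [19].

Section II sets up the problem, Section III states the results, Section IV gives examples, and Section V contains the proofs.

### C. Notation

Logarithms are natural, $H_b$ is the binary entropy, and $D_{\mathrm{KL}}$ is the relative entropy. Inequalities between vectors are coordinatewise, and $e_i$ is the $i$th unit vector. We write $\rho(f)=\int f\,d\rho$ and

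$$\kappa(x)=\frac{\log(16x)}{\log\log(16x)}\quad(x\ge1),\qquad \psi(t)=t\log t-t+1\quad(t\ge0).$$

## II. Problem Definition and Preliminaries

Let $S_i$ be the part of row $i$ that is available to the mechanism. The pairs $(S_i,Y_i)$ are independent and finite-valued, and $X_i$ is a function of $S_i$. The main model of [1] is $S=(X,Y)$, and the model without access to the private data is $S=X$. Symbols of probability zero are discarded.

The distortion $d:\mathcal X\times\hat{\mathcal X}\to[0,D_{\max}]$ is assumed throughout to satisfy $\min_{\hat x}d(x,\hat x)=0$ for every $x$. Put

$$\Delta=\big(d(X_i,\hat X_i)\big)_{i=1}^n,\qquad d_n=\frac1n\sum_i\Delta_i .$$

A norm on $\mathbb R^n$ is *monotone* if $\|v\|\le\|w\|$ whenever $|v_i|\le|w_i|$ for all $i$. It is *symmetric* if it is also invariant under permutations.

**Definition 1 (Mechanisms).** A *general mechanism* is any kernel $P_{\hat X^n|S^n}$. Its leakage is $I(Y^n;\hat X^n)$. It is *memoryless* if it is a product of kernels $P_{\hat X_i|S_i}$, which may differ between rows.

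**Definition 2 (Local protocols).** A *local protocol* has any finite number of steps. At each step the transcript so far selects a user $i$. That user posts a message, in a standard Borel space, whose law depends only on $S_i$ and the transcript. The release $\hat X^n$ is a function of the final transcript $\Pi$, and the leakage is $I(Y^n;\Pi)$.

Messages that ignore $S_i$ provide public coins. The users share no secrets. In a *round*, all users post simultaneously. When a user *discloses* its row, it posts $S_i$ and the row is released with zero distortion.

The remaining definitions concern i.i.d. rows.

**Definition 3 (Leakage under tail bounds).** Let $L^{(G)}(n,g)$ and $L^{(I)}(n,g)$ be the infima of the leakage divided by $n$, over general mechanisms and local protocols respectively, subject to $\mathbb P[d_n>t]\le g(t)$ for all $t\in[0,D_{\max}]$. For the single constraint $\mathbb P[d_n>D]\le\epsilon$ we write $L^{(G)}(n,D,\epsilon)$ and $L^{(I)}(n,D,\epsilon)$.

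**Definition 4 (Single-letter quantities).** A *report* is a random variable $U$ with $Y-S-U$, together with a reproduction $\hat X$ that is a function of $U$. Let

$$L(D)=\min\{I(Y;U):\mathbb E\,d(X,\hat X)\le D\}.$$

For $\theta>0$ and $0\le\alpha<\infty$ let

$$\Lambda_U(\theta)=\mathbb E\log\mathbb E\big[e^{\theta d(X,\hat X)}\,\big|\,U\big],\qquad \bar D_U(\alpha)=\inf_{\theta>0}\frac{\Lambda_U(\theta)+\alpha}{\theta},$$

and let $\bar D_U(\infty)=\lim_{\alpha\to\infty}\bar D_U(\alpha)$. For non-decreasing $r:[0,D_{\max}]\to[0,\infty]$ define

$$L_r(D)=\inf\big\{I(Y;U):\ \mathbb E\,d(X,\hat X)\le D,\ \ \bar D_U(r(t))\le t\text{ whenever }r(t)>0\big\}.\tag{1}$$

By data processing, $L$ is the convex single-letter leakage function of [1]. Disclosure is always feasible in (1).

As $\theta$ grows, $\Lambda_U(\theta)/\theta$ increases from $\mathbb E\,d$ to $\mathbb E[\operatorname{ess\,sup}(d\mid U)]$. These two values are therefore $\bar D_U(0)$ and $\bar D_U(\infty)$. The function $\bar D_U$ is concave and non-decreasing, so Hoeffding's lemma gives, for finite $\alpha,c\ge0$,

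$$\bar D_U(\alpha+c)-\bar D_U(\alpha)\le\bar D_U(c)-\bar D_U(0)\le D_{\max}\sqrt{c/2}.\tag{2}$$

## III. Main Results

### A. Distortion Cost Constraint

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let the rows be independent, let $\hat{\mathcal X}=\mathcal X$, and let $d$ be a metric. For every general mechanism there is a memoryless mechanism, with output $\tilde X^n$ and distortion vector $\tilde\Delta$, such that*

$$I(Y^n;\tilde X^n)\le I(Y^n;\hat X^n)+\eta\,I(S^n;\hat X^n),\tag{3}$$

*and such that for every monotone norm, every $D\ge0$ and every $\delta\in(0,1]$,*

$$\mathbb E\|\tilde\Delta\|\le C_\eta\,\kappa(n)\,\mathbb E\|\Delta\|,\tag{4}$$

$$\mathbb P\big[\|\tilde\Delta\|>C_\eta\,\kappa(n/\delta)\,D\big]\le C_\eta\,\mathbb P\big[\|\Delta\|>D\big]+\delta.\tag{5}$$

*For symmetric norms, (4) holds without the factor $\kappa(n)$.*

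*Proof sketch:* We first resample the release so that its rows are independent. The dependence among the input-output pairs is then at most $I(S^n;\hat X^n)$. Each user applies its marginal channel, but redraws certain outcomes that the curator produces only in coordination with other rows. Those outcomes are rare, and Lemma 1 controls the others. See Section V-B.

**Remark 1.** If $S=X=Y$, the right side of (3) is $(1+\eta)I(X^n;\hat X^n)$. Let $R(D)$ be the least mutual information subject to $\mathbb E\|\Delta\|\le D$, and let $R^{(M)}(D)$ be its restriction to memoryless channels. Then

$$R^{(M)}\big(C_\eta\kappa(n)D\big)\le(1+\eta)R(D)\le(1+\eta)R^{(M)}(D).$$

Thus Theorem 1 is also a statement about rate-distortion functions with non-separable distortion.

**Theorem 2.** *The following hold for Hamming distortion and suitable i.i.d. binary sources, which depend on $n$.*

*(a) For every $A\ge1$ there is $c_A>0$ such that, for all large perfect squares $n$, there are a source with $S=X=Y$, a monotone norm, and a general mechanism with $\|\Delta\|\le1$ surely, with this property: every local protocol with at most $A$ times its leakage has $\mathbb P[\|\Delta\|\ge c_A\kappa(n)]\ge1/2$.*

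*(b) For every $n\ge3$ there are a source with $S=(X,Y)$ and a general mechanism with zero leakage and $\mathbb E\|\Delta\|_\infty\le\sqrt{2/n}$, while every local protocol with zero leakage has $\mathbb E\|\Delta\|_\infty\ge1-1/e$.*

*Proof sketch:* Given a public transcript, the rows remain independent. A protocol therefore has limited ability to keep errors apart, as (a) requires, or to bring them together, as (b) requires. See Section V-C.

**Remark 2.** Part (a) shows that the order of $\kappa(n)$ in (4) is optimal. Part (b) shows that the last term of (3) cannot be replaced by any multiple of $I(Y^n;\hat X^n)$.

### B. Complementary CDF Bound

In this subsection the rows are i.i.d. with a fixed law, and $d$ need not be a metric.

**Theorem 3.** *Let $g:[0,D_{\max}]\to(0,1]$ be non-increasing and right-continuous, let $r:[0,D_{\max}]\to[0,\infty]$ be non-decreasing, and put $g_n(t)=g(t)e^{-nr(t)}$. Let $T\in[0,D_{\max}]$ satisfy $\mathbb P[T>t]=g(t)$ for $t<D_{\max}$. Let $D_r=\inf\{t:r(t)>0\}$, with $D_r=D_{\max}$ if $r\equiv0$. Then*

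$$\lim_n L^{(G)}(n,g_n)=\mathbb E\,L(\min\{T,D_r\}),\qquad \lim_n L^{(I)}(n,g_n)=\mathbb E\,L_r(T).$$

*The second limit is attained with a public coin and two rounds.*

*Proof sketch:* The posteriors of the rows given a transcript form, in the limit, a single-letter report. The conditional tail of $d_n$ is governed by $\Lambda_U$. For achievability, a second round removes the fluctuations that are visible in the first. See Section V-D.

**Remark 3.** For $r\equiv0$ both limits equal $\mathbb E\,L(T)$, the integral in [1, Theorem 4].

Now fix $D>0$ with $L(D)>0$. Let $\lambda\in(0,\infty)$ be minus the left derivative of $L$ at $D$, and let

$$V=\min\big\{\mathbb E\operatorname{Var}\big(d(X,\hat X)\mid U\big):\ U\text{ attains }L(D)\big\}.$$

**Theorem 4.** *Let $D>0$ and $L(D)>0$. Let $\epsilon_n\in(0,1)$ satisfy $\log(1/\epsilon_n)=o(n)$, and put $h_n=\max\{\log(1/\epsilon_n),\frac12\log n\}$. Then*

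$$L^{(G)}(n,D,\epsilon_n)=(1-\epsilon_n)L(D)+O(n^{-1/2}),$$

$$L^{(I)}(n,D,\epsilon_n)=(1-\epsilon_n)\left(L(D)+\lambda\sqrt{\frac{2Vh_n}{n}}\right)+o\left(\sqrt{\frac{h_n}{n}}\right).$$

*Proof sketch:* The users must aim below $D$ to absorb fluctuations that the transcript does not reveal. An unplanned failure wastes leakage of order $n$, so such failures must be rare even when $\epsilon_n$ is constant. See Section V-E.

**Remark 4.** For fixed $\epsilon$, the gap between the two leakages is $\big((1-\epsilon)\lambda\sqrt V+o(1)\big)\sqrt{(\log n)/n}$. We assume neither differentiability of $L$ nor uniqueness of the optimal mechanism.

**Corollary 1.** *Let $D>0$, $L(D)>0$ and $\alpha\in(0,\infty]$. Under the constraint $\mathbb P[d_n>D]\le e^{-n\alpha}$, the limiting leakage is $L(D)$ for general mechanisms and $\inf\{I(Y;U):\bar D_U(\alpha)\le D\}$ for local protocols. The two are equal if and only if $V=0$.*

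### C. Auxiliary Result

Theorem 1 rests on the following decoupling inequality. Its hypothesis involves one coordinate at a time, and the coordinates of $\Delta$ may be arbitrarily dependent.

**Lemma 1.** *Let $\omega_1,\dots,\omega_n$ be independent and finite-valued, and let $u_i=u_i(\omega_i)\ge0$. Let $\gamma\in(0,1)$, and let $\Delta\ge0$ be any finite-valued random vector with*

$$\mathbb P[\Delta_i\ge u_i\mid\omega_i]\ge\gamma\quad\text{for all }i.$$

*There is $C$, depending only on $\gamma$, such that for every monotone norm:*

*(a) $\mathbb E\|u\|\le C\kappa(n)\,\mathbb E\|\Delta\|$.*

*(b) $\mathbb P[\|u\|>C\kappa(n/\delta)D]\le C\,\mathbb P[\|\Delta\|>D]+\delta$ for all $D\ge0$ and $\delta\in(0,1]$.*

*(c) $\mathbb E\|u\|\le C\,\mathbb E\|\Delta\|$ if the norm is symmetric.*

*Proof sketch:* Keep each $\omega_i$ with probability $1/K$, resample the rest, and average $\Delta$. With $K$ of order $\kappa(n/\delta)$, this average is at least a constant times $u/K$ in all coordinates, except with probability $\delta$. See Section V-A.

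## IV. Illustration of Results

### A. Distortion Cost Function

**Example 1.** Simply applying the marginal channels independently does not prove Theorem 1. Take $n=k^2$ uniform bits in $k$ blocks of size $k$, and let $\|v\|=\sum_{\text{blocks }B}\max_{i\in B}|v_i|$. A curator who replaces one random block by fresh uniform bits has $\|\Delta\|\le1$. The marginal channels flip each bit with probability $1/(2k)$. Applied independently, they give expected cost at least $k(1-e^{-1/2})>\sqrt n/3$.

### B. Doubly Symmetric Binary Source (DSBS)

Let $Y$ be a uniform bit, let $X$ be $Y$ flipped with probability $q<1/2$, let $S=(X,Y)$, and use Hamming distortion. By [1, Lemma 2], $L(D)=\log2-H_b(q+D)$ for $D\le1/2-q$, and $L(D)=0$ for larger $D$.

**Lemma 2.** *(a) For $0<D<1/2-q$,*

$$\lambda=\log\frac{1-q-D}{q+D},\qquad V=D(1-q-D).$$

*(b) For $0<D<1-2q$, under the hard constraint $d_n\le D$, the limiting leakage of local protocols is*

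$$(1-D)\left[\log2-H_b\!\left(\frac q{1-D}\right)\right].$$

*With a public coin and only one round, it is $(1-D)[\log2-H_b(q)]$.*

**Example 2.** For $q=0.1$, a hard constraint gives the following leakages in bits per row. Interaction helps, but no amount of it replaces the curator.

| $D$ | One round | Any number of rounds | Curator |
|---|---|---|---|
| 0.2 | 0.425 | 0.365 | 0.119 |
| 0.4 | 0.319 | 0.210 | 0 |

## V. Proofs

We begin with three tools. We also use the following consequence of the convexity of $\psi$:

$$(t-M)^+\le\psi(t)/\log M\qquad(t\ge0,\ M>1).\tag{6}$$

**Lemma 3 (Bernstein; Kolmogorov [21, Theorem 5.2.2]).** *Let $\Sigma$ be a sum of independent centered variables bounded by $B$ in absolute value, and let $\sigma^2=\operatorname{Var}\Sigma$. For $t>0$,*

$$\mathbb P[\Sigma>t]\le\exp\big(-t^2/(2\sigma^2+2Bt/3)\big).$$

*For each $\zeta>0$ there is $c>0$, depending only on $\zeta$, such that $\mathbb P[\Sigma>z\sigma]\ge e^{-(1+\zeta)z^2/2}$ whenever $1/c\le z\le c\sigma/B$.*

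**Lemma 4 (Rectangle property).** *Given the transcript $\Pi$ of a local protocol, the pairs $(S_i,Y_i)$ are independent and the channels $P_{Y_i|S_i}$ are unchanged. Hence $I(Y^n;\Pi)=\sum_i\mathbb E\,D_{\mathrm{KL}}(P_{Y_i|\Pi}\|P_{Y_i})$.*

*Proof.* Given the past, a message has a density with respect to the average of its finitely many conditional laws. This density depends on the data only through the speaker's $S_i$. The likelihood of the transcript therefore has the form $\prod_if_i(\Pi,s_i)$, and Bayes' rule gives the claim. ∎

For a finite product space $(\Omega,\mu)$ and an integer $K$, let $Nf(\omega)=\mathbb E f(\omega')$. Here $\omega'$ keeps each coordinate of $\omega$ independently with probability $1/K$ and resamples the others.

**Lemma 5.** *If $f:\Omega\to[0,1]$, $\mu(f)\ge a>0$ and $K\ge(4/a)^4$, then $\mu\{Nf<a/2\}\le K^{-aK/8}$.*

*Proof.* Suppose the event has probability $e^{-H}>0$. Let $\nu$ be $\mu$ conditioned on it, so that $D_{\mathrm{KL}}(\nu\|\mu)=H$.

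Assign the coordinates independently and uniformly to classes $J_1,\dots,J_K$. Put $R_k=d\nu_{J_k}/d\mu_{J_k}$ and $\bar R=\frac1K\sum_kR_k$. Each $J_k$ has the law of the kept set. Thus $\nu(Nf)=\mathbb E\,\mu(f\bar R)$, where $\mathbb E$ is over the partition, and

$$a/2<\mu(f)-\nu(Nf)\le\mathbb E\,\mu\big((1-\bar R)^+\big).$$

Fix the partition. Under $\mu$ the $R_k$ are independent with mean one. Since $\mu$ is a product measure,

$$\sum_k\mu(\psi(R_k))=\sum_kD_{\mathrm{KL}}(\nu_{J_k}\|\mu_{J_k})\le H.$$

The variable $\frac1K\sum_k\min\{R_k,\sqrt K\}$ is at most $\bar R$. Its variance is at most $K^{-1/2}$, and by (6) its mean is at least $1-2H/(K\log K)$. Therefore

$$a/2<K^{-1/4}+\frac{2H}{K\log K}.$$

Since $K^{-1/4}\le a/4$, we get $H\ge\frac a8K\log K$. ∎

### A. Proof of Lemma 1

Let $K=\lceil(8/\gamma)^4\kappa(n/\delta)\rceil$. Since $\kappa(x)\log\kappa(x)\ge\frac12\log x$, we have $K^{-\gamma K/16}\le\delta/n$. For an event $F$ define

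$$\phi(\omega)=\mathbb E[\Delta\mathbf 1_F\mid\omega],\qquad f_i(\omega)=\mathbb P[\Delta_i\ge u_i,\ F\mid\omega].$$

Then $\phi_i\ge u_if_i$. Let $N_i$ act as $N$ on the coordinates other than $i$. Restricting to the event that coordinate $i$ is kept gives $(N\phi)_i\ge u_i\,N_if_i/K$.

Call $i$ *missed* if $N_if_i<\gamma/4$. Then

$$u\le\frac{4K}{\gamma}N\phi+\sum_{i\text{ missed}}u_ie_i.\tag{7}$$

If $\mathbb P[F^c\mid\omega_i]\le\gamma/2$, then $\mathbb E[f_i\mid\omega_i]\ge\gamma/2$. For such $\omega_i$, Lemma 5 applied to the other coordinates gives

$$\mathbb P[i\text{ missed}\mid\omega_i]\le\delta/n.\tag{8}$$

**(a)** Take $\delta=1$ and let $F$ be the sure event. Jensen's inequality gives $\mathbb E\|N\phi\|\le\mathbb E\|\Delta\|$. Also $\gamma\,\mathbb E[u_i]\|e_i\|\le\mathbb E[\Delta_i]\|e_i\|\le\mathbb E\|\Delta\|$. By (7) and (8),

$$\mathbb E\|u\|\le\frac{4K+1}{\gamma}\,\mathbb E\|\Delta\|.$$

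**(b)** Take $F=\{\|\Delta\|\le D\}$, so that $\|N\phi\|\le D$. Put $\epsilon=\mathbb P[F^c]$. We may assume $\epsilon\le\gamma/4$, since otherwise the claim is trivial for $C\ge4/\gamma$.

Let $M$ count the indices with $\mathbb P[F^c\mid\omega_i]>\gamma/2$, and let $s=\mathbb EM$. As $M$ is a sum of independent indicators, $\operatorname{Var}M\le s$. By Cauchy–Schwarz,

$$\gamma s/2\le\mathbb E[M\mathbf 1_{F^c}]\le s\epsilon+\sqrt{s\epsilon}.$$

Thus $s\le16\epsilon/\gamma^2$. By (8), some index is missed with probability at most $s+\delta$. If none is missed, (7) gives $\|u\|\le4KD/\gamma$.

**(c)** Normalize $\|e_1\|=1$, and let $y(s)=\inf\{t\ge0:\sum_i\mathbb P[u_i>t]\le s\}$. The $L_1$ case of Montgomery-Smith's theorem [20] states that, for independent $u_i\ge0$ and a symmetric norm,

$$\mathbb E\|u\|\le C_0\left(\int_0^1y(s)\,ds+\big\|(y(j))_{j=1}^n\big\|\right)$$

with a universal constant $C_0$. We bound both terms.

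For $t>0$ put $s_t=\sum_i\mathbb P[u_i\ge t]$ and $M_t=\#\{i:\Delta_i\ge u_i\ge t\}$. Then $\mathbb EM_t\ge\gamma s_t$ and $\mathbb EM_t^2\le s_t+s_t^2$. The Paley–Zygmund inequality gives

$$\mathbb P[M_t\ge\gamma s_t/2]\ge\frac{\gamma^2}{8}\min\{s_t,1\}.\tag{9}$$

Integrating over $t$ yields $\mathbb E\|\Delta\|\ge\mathbb E\max_i\Delta_i\ge\frac{\gamma^2}8\int_0^1y$.

Let $p=\lceil2/\gamma\rceil$, and let $\Delta^*$ be the decreasing rearrangement of $\Delta$. If $t=y(j)>0$, then $s_t\ge j$. So (9) gives $\mathbb E\Delta^*_{\lceil j/p\rceil}\ge\gamma^2y(j)/8$. The vector $(\mathbb E\Delta^*_{\lceil j/p\rceil})_j$ is a sum of $p$ vectors, each dominated by a permutation of $\mathbb E\Delta^*$. Hence $\|(y(j))_j\|\le8p\gamma^{-2}\,\mathbb E\|\Delta\|$. ∎

### B. Proof of Theorem 1

Let $J=I(S^n;\hat X^n)$ and $\sigma=\eta/8<e^{-2}$. Choose $\gamma\in(0,\sigma]$ so that

$$\frac{4\log(e/\sigma)}{\log(1/(2\gamma))}\le\frac\eta2 .$$

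**Making the output rows independent.** Pass $\hat X^n$ through the channel $P_{X^n|\hat X^n}$ with fresh randomness, and call the result $Z^n$. Then $(Z^n,\hat X^n)$ has the law of $(X^n,\hat X^n)$. In particular the $Z_i$ are independent.

Put $\Delta'_i=d(X_i,Z_i)$. By the triangle inequality, $\Delta'$ is dominated by a sum of two vectors that each have the law of $\Delta$. Thus

$$\mathbb E\|\Delta'\|\le2\,\mathbb E\|\Delta\|,\qquad\mathbb P[\|\Delta'\|>2D]\le2\,\mathbb P[\|\Delta\|>D].\tag{10}$$

Let $W_i=(S_i,Z_i)$ have law $\nu_i$. Independence of the $Y_i$, of the $S_i$, and of the $Z_i$, together with data processing, gives

$$\sum_iI(Y_i;Z_i)\le I(Y^n;\hat X^n),\qquad D_{\mathrm{KL}}\Big(P_{W^n}\,\Big\|\,\prod_i\nu_i\Big)\le I(S^n;Z^n)\le J.\tag{11}$$

**Fragile outcomes.** For $w$ in the support of $\nu_i$, let $R_i(w)=\mathbb P[W_i=w\mid W^{i-1}]/\nu_i(w)$. This variable has mean one. Call $w$ *fragile* for row $i$ if $\mathbb E\min\{R_i(w),1\}<\gamma$, and let $\beta_i$ be the $\nu_i$-probability of the fragile outcomes.

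For fragile $w$ and $M=1/(2\gamma)$, we have $\mathbb E\min\{R_i(w),M\}\le M\gamma=1/2$. So $\mathbb E(R_i(w)-M)^+\ge1/2$, and (6) gives $\mathbb E\psi(R_i(w))\ge\frac12\log M$. By the chain rule, the divergence in (11) equals $\sum_i\sum_w\nu_i(w)\,\mathbb E\psi(R_i(w))$. Hence

$$\sum_i\beta_i\le\frac{2J}{\log(1/(2\gamma))}.\tag{12}$$

**The mechanism.** Let $t_i(s)$ be the largest $t$ with $\mathbb P[\Delta_i'\ge t\mid S_i=s]\ge\gamma$. Then $\mathbb P[\Delta'_i>t_i(s)\mid S_i=s]<\gamma$.

Independently of the others, user $i$ draws $Z_i'\sim\nu_i(\cdot\mid S_i)$. If $\omega_i=(S_i,Z_i')$ is fragile and its distortion exceeds $t_i(S_i)$, the user redraws from $\nu_i(\cdot\mid S_i)$ conditioned on distortion at most $t_i(S_i)$. The final draw is $\tilde X_i$.

**Distortion.** We have $\tilde\Delta\le u+u'$, where

$$u_i=t_i(S_i),\qquad u_i'=d(X_i,Z_i')\,\mathbf 1\{\omega_i\text{ is not fragile}\}.$$

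Lemma 1 applies to $(u,\Delta')$ by the definition of $t_i$, with the $S_i$ as the independent variables.

The law of $u'$ depends only on the law $\prod_i\nu_i$ of $\omega^n$, so we may couple $\omega^n$ with a copy of $W^n$ as we wish. Given both pasts, draw $(W_i,\omega_i)$ from a maximal coupling of $P_{W_i|W^{i-1}}$ and $\nu_i$. Both sequences then have the right laws, and

$$\mathbb P[W_i=w\mid\omega_i=w]=\mathbb E\min\{R_i(w),1\}.$$

This is at least $\gamma$ unless $w$ is fragile, in which case $u_i'=0$. So Lemma 1 also applies to $(u',\Delta')$.

Combine the two applications with (10). For the tail bound, use $\delta/2$ in each application and note that $\kappa(2x)\le2\kappa(x)$. This proves (4), (5) and the symmetric case.

**Leakage.** We claim that for $0\le\tilde t\le(1+2\gamma)t$,

$$\psi(\tilde t)\le(1+2\sigma)\psi(t)+|\tilde t-t|\log(e/\sigma).\tag{13}$$

If $\tilde t<t$, comparison with the chord of $\psi$ from $0$ to $t$ gives

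$$\psi(\tilde t)-\psi(t)\le(t-\tilde t)\log(e/t)\le(t-\tilde t)\log(e/\sigma)+t\log^+(\sigma/t).$$

The last term vanishes unless $t<\sigma$. In that case $\psi(t)\ge\psi(e^{-2})>1/2$, so the term is at most $\sigma\le2\sigma\psi(t)$.

If $\tilde t>t$, use $\log(2t)\le\psi(t)/t+2$ to get

$$\psi(\tilde t)-\psi(t)\le(\tilde t-t)\log(2t)\le2\gamma\psi(t)+2(\tilde t-t).$$

This proves (13).

Given $S_i$, a redraw has probability at most $\gamma$, and its law is at most $\nu_i(\cdot\mid S_i)/(1-\gamma)$. Therefore

$$P_{Y_i\tilde X_i}\le(1+2\gamma)P_{Y_iZ_i},\qquad\|P_{Y_i\tilde X_i}-P_{Y_iZ_i}\|_1\le2\beta_i.$$

Apply (13) to the densities of these two laws with respect to $P_{Y_i}P_{Z_i}$, and integrate:

$$I(Y_i;\tilde X_i)\le D_{\mathrm{KL}}(P_{Y_i\tilde X_i}\|P_{Y_i}P_{Z_i})\le(1+2\sigma)I(Y_i;Z_i)+2\beta_i\log(e/\sigma).$$

The left sides sum to $I(Y^n;\tilde X^n)$. Now (11), (12) and $I(Y^n;\hat X^n)\le J$ give (3). ∎

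### C. Proof of Theorem 2

**(a)** Let $n=k^2$ and $\mathbb P[X_i=1]=1/k$. Split the rows into $k$ blocks of size $k$. Choose an integer $a$ with $a!\ge200A$, and put

$$\|v\|=\frac1a\max_{\text{blocks }B}\sum_{i\in B}|v_i|.$$

The curator releases zeros on each block that has at most $a$ ones, and releases every other block exactly. Then $\|\Delta\|\le1$.

Let $M$ be the number of ones in a block. A pattern with $M$ ones has probability at least $k^{-M}e^{-2}$, and

$$\mathbb E[M\mathbf 1\{M>a\}]\le\mathbb E[M(M-1)\cdots(M-a)]/a!\le1/a!.$$

So a released block has entropy at most $(\log k)/a!+3$. For large $k$, $A$ times the leakage is at most $(k\log k)/100$.

Consider a protocol with at most this leakage, and put $b_i=\mathbb P[X_i=1\mid\Pi]$. Call row $i$ *light* if $b_i\le k^{-1/2}$, and call $b_i$ its mass. A row that is not light contributes at least

$$b_i\log(kb_i)-b_i\ge\tfrac14b_i\log k$$

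to the sum of divergences in Lemma 4. Such rows therefore have expected total mass at most $k/25$.

The total mass $\sum_ib_i$ has mean $k$ and variance at most $k$. By the Markov and Chebyshev inequalities, the light rows have mass at least $k/2$ with probability at least $0.84-16/k$.

Fix such a transcript. The light mass of any block is at most $\sqrt k$. Hence at least $\sqrt k/4$ blocks have light mass at least $1/4$. Let $j=\lfloor\log k/(4\log\log k)\rfloor$. In each of these blocks, greedily form $j$ disjoint groups of light rows, each of mass between $1/(8j)$ and $1/(4j)$.

Whatever is released, a light row is wrong with conditional probability at least $b_i$, independently of the other rows. So each group contains an error with probability at least $1/(16j)$. Each of these blocks then contains at least $j$ errors with probability at least $(16j)^{-j}\ge k^{-1/4}$, for large $k$. Thus $\|\Delta\|\ge j/a$ with conditional probability at least $1-\exp(-k^{1/4}/4)$. Since $j$ is of order $\kappa(n)$, this proves (a).

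**(b)** Take the DSBS with $q=1/2-1/n$. Given $Y^n$, the curator couples $X^n$ maximally with a uniform string $\hat X^n$. The leakage is zero. Each row has relative entropy at most $4/n^2$ from a uniform bit, so Pinsker's inequality gives $\mathbb P[\hat X^n\ne X^n]\le\sqrt{2/n}$.

In a protocol with zero leakage, $\mathbb P[Y_i=\hat X_i\mid\Pi]=1/2$. Hence $\mathbb P[X_i=\hat X_i\mid\Pi]\le\frac12+\mathbb P[X_i\ne Y_i\mid\Pi]$. By Lemma 4,

$$\mathbb P[\hat X^n=X^n]\le\mathbb E\prod_i\Big(\tfrac12+\mathbf 1\{X_i\ne Y_i\}\Big)=\Big(1-\frac1n\Big)^n\le\frac1e.\qquad∎$$

### D. Proof of Theorem 3

**Reports as measures.** Let $\mathcal K$ be the compact set of pairs $(b,\hat x)$, where $b$ is a law on $\mathcal S$. On $\mathcal K$ define the continuous functions

$$\ell=D_{\mathrm{KL}}(bP_{Y|S}\|P_Y),\qquad m=\mathbb E_b\,d(X,\hat x),\qquad v=\operatorname{Var}_b\,d(X,\hat x).$$

For a probability measure $\rho$ on $\mathcal K$, put $\Lambda_\rho(\theta)=\rho(\log\mathbb E_be^{\theta d(X,\hat x)})$, and define $\bar D_\rho$ accordingly. Inequality (2) still holds.

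A report gives the law $\rho$ of $(P_{S|U},\hat X)$, which satisfies $\rho(b)=P_S$ and $\rho(\ell)=I(Y;U)$. Conversely, every $\rho$ with $\rho(b)=P_S$ comes from the report $U=(b,\hat x)$. In particular, the minima defining $L$ and $V$ exist by compactness.

To each $n$-row scheme we attach a random measure $\hat\rho$ on $\mathcal K$.

- For a protocol, $\hat\rho$ is the empirical measure of the pairs $(P_{S_i|\Pi},\hat X_i)$. By Lemma 4, the leakage equals $n\,\mathbb E\hat\rho(\ell)$. Given $\Pi$, the variable $d_n$ has mean $\hat\rho(m)$ and variance $\hat\rho(v)/n$.
- For a general mechanism, $\hat\rho$ is the average over $i$ of the conditional law of $(P_{S_i|\hat X_i,d_n},\hat X_i)$ given $d_n$. Then $\hat\rho(m)=d_n$. Since $d_n$ takes polynomially many values,
$$n\,\mathbb E\hat\rho(\ell)=\sum_iI(Y_i;\hat X_i,d_n)\le I(Y^n;\hat X^n)+O(\log n).$$

In both cases $\hat\rho(b)$ is a conditional expectation of the empirical distribution of $S^n$. Therefore

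$$\mathbb E\|\hat\rho(b)-P_S\|_2^2\le1/n.\tag{14}$$

**Converse.** Take a sequence of feasible schemes. Pass to a subsequence that attains the lower limit of the normalized leakage and along which $\hat\rho$ converges in law to a random measure $\rho$. That lower limit is at least $\mathbb E\rho(\ell)$. By (14), $\rho$ is almost surely a report.

Also $d_n\to\rho(m)$ in law, so $\mathbb P[\rho(m)>t]\le\lim_ng_n(t)$. Thus $\rho(m)$ is stochastically dominated by $\min\{T,D_r\}$. Since $\rho(\ell)\ge L(\rho(m))$ and $L$ is non-increasing, the converse for general mechanisms follows.

For protocols, it suffices to show that almost surely

$$\bar D_\rho(r(t))\le t\quad\text{whenever }r(t)>0.\tag{15}$$

Indeed, (15) gives $\rho(\ell)\ge L_r(\rho(m))$, and $L_r$ is non-increasing.

Fix $t$ and $0<\alpha<r(t)$. The conditional probability $p_n=\mathbb P[d_n>t\mid\Pi]$ is a function of $\hat\rho$. By Markov's inequality, $\mathbb P[p_n\ge e^{-n\alpha}]\to0$. By Skorokhod's representation, we may assume that $\hat\rho\to\rho$ almost surely.

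Consider a realization with $\bar D_\rho(\alpha)>t'>t$. Then $\theta t'-\Lambda_\rho(\theta)<\alpha$ for all $\theta>0$, which forces $\sup\Lambda_\rho'\ge t'$. So there is $\theta\ge0$ with

$$\Lambda_\rho'(\theta)>t,\qquad\theta\Lambda'_\rho(\theta)-\Lambda_\rho(\theta)<\alpha.$$

Namely, take $\theta=0$ if $\Lambda'_\rho(0)>t$, and otherwise take $\theta$ with $t<\Lambda'_\rho(\theta)<t'$.

Tilt the posterior of each row by $e^{\theta\Delta_i}$. Under the tilted product law, $d_n\to\Lambda'_\rho(\theta)$ in probability. The log-likelihood ratio is $n(\theta d_n-\Lambda_{\hat\rho}(\theta))$. Changing measure gives $p_n\ge e^{-n\alpha}$ for all large $n$.

By Fatou's lemma, $\bar D_\rho(\alpha)\le t$ almost surely. Apply this to all rational pairs $(t,\alpha)$ with $0<\alpha<r(t)$. Monotonicity of $r$, continuity of $\bar D_\rho$, and the bound $\bar D_\rho\le D_{\max}$ then give (15).

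**Achievability for general mechanisms.** Let $A_1,\dots,A_n\in[0,B]$ be i.i.d. with mean at most $a>0$. Let $\tau$ be the least nonnegative integer with $\sum_{i\le n-\tau}A_i\le na$. Hoeffding's inequality gives $\mathbb P[\tau>j]\le e^{-2j^2a^2/(nB^2)}$, so

$$\mathbb E\tau\le1+B\sqrt n/a.\tag{16}$$

Apply an optimal channel for $L(D)$ to every row. Then replace the last $\tau$ outputs by zero-distortion ones, with $\tau$ minimal so that $d_n\le D$. The replacement adds at most $\log(n+1)+\mathbb E\tau\log|\mathcal S|$ to the leakage. For $D=0$ no replacement is needed. Hence

$$L^{(G)}(n,D,0)\le L(D)+O(n^{-1/2}).\tag{17}$$

Next, enumerate a countable dense subset of $[0,D_{\max}]$ that starts with $0$ and contains all discontinuities of the monotone functions $L_r$ and $L(\min\{\cdot,D_r\})$. Let $T'$ be $T$ rounded down to the first $j$ points. By bounded convergence, the expectations of both functions at $T'$ tend to those at $T$ as $j\to\infty$.

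Draw $T'$ independently of the data and use (17) at level $\min\{T',D_r\}$. This mechanism satisfies the bound $g_n$, and it proves the first limit.

**Achievability for protocols.** Fix $D$, a report $\rho$ feasible in (1), and $s\in(0,1)$. We construct a two-round protocol with normalized leakage at most $\rho(\ell)+s\log|\mathcal S|+o(1)$ such that, for some $c>0$,

$$\mathbb P[d_n>t]\le e^{-n(r(t)+c)}\quad\text{whenever }t\ge D\text{ or }r(t)>0.\tag{18}$$

If $\rho(m)=0$, the users simply post their reports. Otherwise put $\sigma=s\rho(m)/2$. In the first round, each user discloses its row with probability $s$ and otherwise posts the report $\rho$. The resulting report $\rho'$ satisfies

$$\Lambda_{\rho'}(\theta)/\theta=(1-s)\Lambda_\rho(\theta)/\theta\le\Lambda_\rho(\theta)/\theta-2\sigma.$$

Let $\hat\rho$ be the empirical measure after this round. The protocol stops if $\Lambda_{\hat\rho}(\theta)/\theta\le\Lambda_\rho(\theta)/\theta-\sigma$ for all $\theta>0$. Otherwise all users disclose.

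The functions $\Lambda(\theta)/\theta$ are monotone and extend continuously to $[0,\infty]$. So the law of large numbers holds uniformly in $\theta$, and the protocol stops with probability tending to one. This gives the leakage bound.

When the protocol stops, $\bar D_{\hat\rho}(r(t))\le t-\sigma$ for every $t$ covered by (18). With $c=\sigma^2/D_{\max}^2$, inequality (2) gives $\bar D_{\hat\rho}(r(t)+c)<t$. The Chernoff bound, conditional on the transcript, proves (18). If $r(t)=\infty$, it applies with every finite exponent and gives probability zero.

Finally, use a public coin. With probability $s$, all users disclose. Otherwise they draw $T'$ and run the protocol above with a nearly optimal report for $L_r(T')$. Only finitely many reports are used, so one $c>0$ serves for all of them.

If $r(t)>0$, the tail is at most $e^{-n(r(t)+c)}$. If $r(t)=0$, it is at most $(1-s)(g(t)+e^{-nc})$. Since $g\ge g(D_{\max})>0$, both bounds are at most $g_n(t)$ for large $n$, uniformly in $t$. Letting $s\to0$ and refining $T'$ completes the proof. ∎

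### E. Proof of Theorem 4 and Corollary 1

We keep the notation of Section V-D and write $L=L(D)$ and $a_n=\sqrt{h_n/n}$. Then $a_n\to0$ and $n^{-1/2}=o(a_n)$.

By convexity of $L(\cdot)$, every report satisfies $\rho(\ell+\lambda m)\ge L+\lambda D$. So the lower convex envelope of $b\mapsto\min_{\hat x}(\ell+\lambda m)$ is at least $L+\lambda D$ at $P_S$. Since $P_S$ is interior to the simplex, the envelope has a supporting affine function there. Hence, for some constant $C$ and every probability measure $\rho$ on $\mathcal K$,

$$\rho(\ell)\ge L+\lambda(D-\rho(m))-C\|\rho(b)-P_S\|_2.\tag{19}$$

Put $\xi=C\|\hat\rho(b)-P_S\|_2$. By (14), $\mathbb E\xi=O(n^{-1/2})$.

**General mechanisms.** By (19) and $\ell\ge0$, we have $\hat\rho(\ell)\ge L\mathbf 1\{d_n\le D\}-\xi$. This gives the lower bound. For the upper bound, release a constant with probability $\epsilon_n$ and use (17) otherwise.

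**Achievability for protocols.** Fix $0<\zeta<D$ and put $t_n=(\sqrt{2V}+2\zeta)a_n$. Let $\rho^*$ attain $V$, let $\rho^\circ$ attain $L(D-\zeta)$, and set

$$\rho_n=(1-t_n/\zeta)\rho^*+(t_n/\zeta)\rho^\circ.$$

For large $n$,

$$\rho_n(m)\le D-t_n,\qquad\rho_n(v)\le V+\zeta^2,\qquad\rho_n(\ell)=L+t_n\frac{L(D-\zeta)-L}{\zeta}.$$

Each user posts a report $U_i$ with law $\rho_n$. Then the last $\tau$ users disclose, where $\tau$ is minimal such that

$$\sum_{i\le n-\tau}m(U_i)\le n(D-t_n),\qquad\sum_{i\le n-\tau}v(U_i)\le n(V+\zeta^2).$$

By (16), the second round adds $O(\sqrt n)$ to the leakage. Since $nt_n^2\ge(2V+4\zeta^2)h_n$, Bernstein's inequality conditional on $U^n$ gives $\mathbb P[d_n>D]\le e^{-h_n}$ for large $n$.

With probability $\epsilon_n-e^{-h_n}\ge0$, a public coin cancels the protocol. The resulting scheme is feasible. As $e^{-h_n}\le n^{-1/2}$, its normalized leakage is at most $(1-\epsilon_n)\rho_n(\ell)+O(n^{-1/2})$. Now let $\zeta\to0$.

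**Converse for protocols.** If $V=0$, the bound follows from $L^{(I)}\ge L^{(G)}$. Let $V>0$, fix $\zeta\in(0,1)$, and put $t_n=(1-\zeta)\sqrt{2V}a_n$.

By compactness and the definition of $V$, there is $\delta\in(0,L/(4\lambda)]$ such that $\rho(v)\ge(1-\zeta)V$ whenever

$$\|\rho(b)-P_S\|_2\le\delta,\qquad\rho(m)\le D+\delta,\qquad\rho(\ell)\le L+\delta.$$

For a feasible protocol, put $p=\mathbb P[d_n>D\mid\Pi]$, $s=\hat\rho(m)-D$, and

$$R=\big((1-p)(L+\lambda t_n)-\hat\rho(\ell)-\xi\big)^+.$$

We show that $\mathbb ER=o(a_n)$, uniformly over protocols. Let $n$ be large, and assign each transcript to the first case that applies.

1. *$\|\hat\rho(b)-P_S\|_2>\delta$ or $s>\delta$.* The first event has probability $O(1/n)$ by (14). On the second, $1-p=O(1/n)$ by Chebyshev's inequality. The contribution to $\mathbb ER$ is $O(1/n)$.

2. *$\hat\rho(\ell)>L+\delta$ or $s\le-t_n$.* Then $R=0$, using (19) in the second event.

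3. *$t_n\le s\le\delta$.* Chebyshev's inequality gives $p\ge1/2$. By (19), $R\le(\lambda(t_n+s)-pL)^+=0$.

4. *$|s|<t_n$.* Here (19) gives $R\le(2\lambda t_n-pL)^+$, and the choice of $\delta$ gives $\hat\rho(v)\ge(1-\zeta)V$. Apply Kolmogorov's bound in Lemma 3 with $z=\sqrt{2(1-\zeta)h_n}$ and accuracy $\zeta/2$. Since $z\sqrt{n\hat\rho(v)}\ge nt_n$, it gives
$$p\ge e^{-(1-\zeta/2)h_n}.$$
If $h_n=\frac12\log n$, then $p\ge n^{-1/2+\zeta/4}$, so $R=0$. Otherwise $\mathbb Ep\le\epsilon_n=e^{-h_n}$. By Markov's inequality, this case then has probability at most $e^{-\zeta h_n/2}$ and contributes $o(a_n)$.

Since $\mathbb Ep\le\epsilon_n$, we obtain

$$\mathbb E\hat\rho(\ell)\ge(1-\epsilon_n)(L+\lambda t_n)-o(a_n).$$

Letting $\zeta\to0$ proves Theorem 4.

**Corollary 1.** The two limits follow from Theorem 3 with $g\equiv1$, $r(t)=0$ for $t<D$, and $r(t)=\alpha$ for $t\ge D$.

If $V=0$, some optimal report determines the distortion. Then $\bar D_U(\infty)=\mathbb E\,d\le D$, and the limits agree.

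Let $V>0$, and suppose that $c_n=L^{(I)}(n,D,e^{-n\alpha})-L\to0$. Choose $h_n=o(n)$ with $h_n\ge\log n$ and $|c_n|=o(a_n)$. For large $n$, Theorem 4 gives

$$c_n\ge L^{(I)}(n,D,e^{-h_n})-L=\big(\lambda\sqrt{2V}+o(1)\big)a_n,$$

which is a contradiction. ∎

### F. Proof of Lemma 2

**(a)** Differentiating $L$ gives $\lambda$. For a feasible report let $c=\mathbb P[Y\ne\hat X\mid U]$. Then $I(Y;U)=\log2-\mathbb EH_b(c)$ and

$$\mathbb Ec\le q+\mathbb P[X\ne\hat X]\le q+D<1/2.$$

Optimality forces $c=q+D$ almost surely and $\mathbb P[X\ne\hat X]=D$. It also forces the events $\{X\ne Y\}$ and $\{X\ne\hat X\}$ to be disjoint. Thus $p=\mathbb P[X\ne\hat X\mid U]\le q+D$, and $\mathbb E[p(1-p)]\ge D(1-q-D)$.

For equality, the user raises a public flag with probability $D/((q+D)(1-q))$ when $X=Y$, and never when $X\ne Y$. Without the flag it posts $X$. With the flag it posts $X$ flipped with probability $q+D$. This report has $c=q+D$, $\mathbb Ep=D$ and $p\in\{0,q+D\}$.

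**(b)** We use Theorem 3. The condition $\bar D_U(\infty)\le D$ means that $U$ determines an event $G$, of probability at least $1-D$, on which $\hat X=X$ almost surely. Then $\mathbb P[Y\ne\hat X\mid G]\le q/(1-D)<1/2$, and concavity of $H_b$ gives the lower bound. It is attained by suppressing the row with probability $D/(1-q)$ when $X=Y$, and posting $X$ otherwise.

For one round, fix the public coin. Consider the users whose message leaves $X_i$ undetermined with positive probability. With positive probability all of them do so at once, and all their rows are wrong. So there are at most $nD$ such users, and each other user leaks at least $\log2-H_b(q)$. Suppressing a fixed set of $\lfloor nD\rfloor$ rows and posting the remaining $X_i$ attains this bound in the limit. ∎

## VI. Conclusion

For independent rows and metric distortions, memoryless mechanisms match a curator under every monotone norm, up to the leakage term in (3) and a cost factor whose worst-case order is $\log n/\log\log n$. For tail bounds on the average distortion of i.i.d. rows, the limits of public interaction are single-letter, and two rounds attain them. Under one tail bound, the curator's advantage at the orders studied here comes from fluctuations of the distortion that no optimal report reveals.

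We have not optimized the dependence of $C_\eta$ on $\eta$, and Theorem 1 does not cover non-metric distortions. The second-order term of local protocols under a continuous bound $g$ remains open, as does the case of dependent rows.
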